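\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm, hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\title{How \emph{Slowly} to Win a Million Dollars:\\
The Worst-Case Price of Breiman's Threshold Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gambler bets repeatedly on a coin at favorable odds, and wants to reach
a target bankroll in the least expected number of rounds. Breiman
conjectured that it is optimal to make Kelly bets below some threshold, and
to bet straight for the target above it. Hayes found a game and a bankroll
for which optimal play needs at most $13/14$ of the expected time of any such
strategy, and asked for the best possible constant.

We show that for coin games the answer is $2/3$. This value is approached
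at any prescribed odds, and is never attained. We also show that the
conjecture fails in \emph{every} favorable coin game. Finally, if a bet
can pay either of two positive amounts, and betting for the target means
aiming to hit it exactly with one of them, then the constant can be made
arbitrarily small.
\end{abstract}

\section{The Question}

A \emph{favorable game} is a random variable $X$, the net gain per unit
staked, which takes finitely many values, has least value $-1$, and
satisfies $\Exp X>0$. Its positive values are its \emph{prizes}. The main
example is a \emph{coin game} at odds $b:1$, where $X=b$ on heads and $X=-1$
on tails. In each round we stake a fraction $f\in[0,1)$ of our bankroll on
an independent copy of $X$. (Staking everything risks ruin, and so makes the
expected time infinite.) Let $T(x)$ be the infimum, over all strategies, of
the expected number of rounds needed to turn a bankroll $x$ into at least~$1$.

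The \emph{Kelly bet}~\cite{Kelly} stakes the fraction that maximizes
$\Exp\ln(1+fX)$. The \emph{bold bet} for a prize $b$ stakes the amount
$(1-x)/b$, so that winning this prize leaves exactly $1$. It is available
when that amount is less than $x$. In a game with one prize, the
\emph{threshold strategy} with threshold $z$ makes the bold bet whenever
$x\ge z$ and this bet is available, and the Kelly bet otherwise. We write
$V_z(x)$ for its expected time.

Breiman~\cite{Breiman} proved that Kelly betting is asymptotically optimal as
$x\to0$, and conjectured that some threshold strategy is exactly optimal.
Hayes~\cite{Hayes} refuted this: at odds $2:1$, with heads probability $2/3$,
he showed that $T(7/18)\le\frac{13}{14}V_z(7/18)$ for every $z$. He remarked
that suitable threshold strategies are within a constant factor of optimal,
and asked for the best possible value of the constant $13/14$.

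We know of no later improvement of this constant. In continuous-time
red-and-black, maximizing logarithmic growth is exactly
optimal~\cite{PS}. Ekhad and Zeilberger~\cite{EZ} experimented with threshold
strategies for integer bankrolls. In sequential testing, Fischer and
Ramdas~\cite{FR} and Clerico et al.~\cite{CWAR} modify bets so that they do
not overshoot the target.

Our main result answers Hayes's question. Our examples apply to a wider
class than threshold strategies. Call a strategy \emph{Kelly-or-bold} if
each of its bets is the Kelly bet or a bold bet for some prize, the choice
depending on the past in any way. Let $S(x)$ be the infimum of the expected
time over these strategies. Thus $T\le S$, and $S\le V_z$ when there is one
prize.

\begin{theorem}\label{thm:main}\leavevmode
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ and $b>0$, there are a favorable coin game
at odds $b:1$ and a bankroll $x\in(0,1)$ with
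$T(x)\le(\frac23+\varepsilon)S(x)$. One may prescribe $x$ instead of $b$.
\item[(b)] Every favorable game with one prize has a threshold $z_0$ such that
$T(x)\ge\frac23V_{z_0}(x)$ for all $x\in(0,1)$. Moreover,
$T(x)>\frac23\inf_zV_z(x)$ for all $x\in(0,1)$.
\end{itemize}
\end{theorem}

So, for coin games, Hayes's theorem holds with a constant $\gamma$ in place
of $13/14$ if and only if $\gamma>2/3$. The strategy in (b) is simple: make
the bold bet whenever doing so does not decrease the expected logarithm of
the bankroll.

Our second result says that no special choice of coin or odds is needed to
refute the conjecture.

\begin{theorem}\label{thm:every}
In every favorable coin game, there are arbitrarily small bankrolls $x$ with
$T(x)<S(x)$. At any fixed odds, for all but countably many of the heads
probabilities that make the game favorable, $T(x)<S(x)$ for every
$x\in(0,1)$.
\end{theorem}

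Some exceptions are necessary in the second statement, since in Hayes's game
Kelly betting is optimal from every power of $1/2$
\cite[Lemma~3.1]{Hayes}. Our last result shows that
Theorem~\ref{thm:main}(b) depends on there being only one prize.

\begin{theorem}\label{thm:two}
For every $\varepsilon>0$, there are a favorable game with three outcomes,
two of them prizes, and a bankroll $x\in(0,1)$ with
$T(x)\le\varepsilon S(x)$.
\end{theorem}

\section{Preliminaries}

Write $x_t$ for the bankroll after $t$ rounds, and
$\tau=\min\{t:x_t\ge1\}$. A randomized strategy is an average of
deterministic ones, so we consider only the latter. Each $x_t$ then takes
finitely many values. We have $T=S=0$ on $[1,\infty)$. The function $T$ is
non-increasing, because a richer gambler can copy the stakes of a poorer one.
Conditioning on the first round gives
\begin{equation}\label{eq:bellman}
T(x)=\inf_{0\le f<1}\bigl(1+\Exp\,T(x(1+fX))\bigr)\qquad(0<x<1).
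\end{equation}
The same equation holds for $S$, with a minimum over the Kelly bet and the
available bold bets.

The function $g(f)=\Exp\ln(1+fX)$ is strictly concave, with $g(0)=0$,
$g'(0)>0$, and $g(f)\to-\infty$ as $f\to1$. It therefore has a unique
maximizer $f^*$, the Kelly fraction, and a unique positive zero $f_0$, and
$0<f^*<f_0<1$. Put
\[
D=g(f^*),\qquad L(x)=\frac{\ln(1/x)}{D}\quad(x>0).
\]
Staking the fraction $f$ lowers $L$ by $g(f)/D\le1$ in expectation. The next
lemma is the standard martingale argument used in \cite{Breiman} and
\cite[Lemma~3.1]{Hayes}.

\begin{lemma}\label{lem:potential}
Suppose that $\Phi:(0,\infty)\to\mathbb R$ is nonpositive on $[1,\infty)$,
and that, for some constant $C$ and all $x\in(0,1)$ and $f\in[0,1)$,
\[
\Phi(x)\le C(1+\ln(1/x))\qquad\text{and}\qquad
\Phi(x)\le1+\Exp\,\Phi(x(1+fX)).
\]
Then $T\ge\Phi$. In particular, $T\ge L$. Also, Kelly betting from $x\le1$
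takes finite expected time, which equals $L(x)$ if the bankroll can never
overshoot $1$.
\end{lemma}

\begin{proof}
Let $B$ be the largest prize, and take any strategy with $\Exp\tau<\infty$.
By induction on $m$,
$\Phi(x)\le\Exp(\tau\wedge m)+\Exp\,\Phi(x_{\tau\wedge m})$. If $\tau>m$,
then $\ln(1/x_m)\le(\tau-m)\ln(1+B)$. Taking $C\ge0$, we get
\[
\Exp\,\Phi(x_{\tau\wedge m})\le
C\Pr(\tau>m)+C\ln(1+B)\,\Exp(\tau-m)^+ ,
\]
and the right side tends to $0$. Hence $\Phi(x)\le\Exp\tau$.

Under Kelly betting, $\Exp(\tau\wedge m)=L(x)-\Exp L(x_{\tau\wedge m})$.
This is at most $L(x)+\ln(1+B)/D$, and at most $L(x)$ if there is no
overshoot. Now let $m\to\infty$.
\end{proof}

When there is only one prize $b$, we call the outcome $X=b$ a \emph{win},
and write
\[
p=\Pr(X=b),\qquad q=1-p,\qquad r=\frac1{1+b}.
\]
The bold bet stakes the fraction $\beta(x)=(1-x)/(bx)$, and is available
exactly when $x>r$.

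A coin game is favorable when $p>r$. In a coin game we describe a bet by the
bankrolls $u$ and $v$ that it leaves after heads and tails. The possible
bets from $x$ are exactly the pairs with
\begin{equation}\label{eq:legal}
u\ge v>0,\qquad ru+(1-r)v=x.
\end{equation}
The Kelly bet is $(u,v)=(ax,cx)$, and $D=p\ln a+q\ln c$, where
\[
a=\frac pr>1,\qquad c=\frac q{1-r}<1.
\]

\section{The Constant $2/3$}

We begin with a count of the wins that any strategy needs.

\begin{lemma}\label{lem:wins}
In a favorable game with one prize, $T(x)\ge1/p$ for all $x<1$. If $k\ge2$
is an integer and $x\le r^{k-1}$, then $T(x)\ge k/p$.
\end{lemma}

\begin{proof}
Only a win can increase the bankroll, and it multiplies the bankroll by less
than $1/r$. So we need at least one win in the first case, and at least $k$
in the second. The $k$th win takes $k/p$ rounds in expectation.
\end{proof}

Define two thresholds,
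\[
z_0=\frac1{1+bf_0},\qquad z_1=\frac1{1+bf^*},
\]
so that $r<z_0<z_1<1$. For $r<x<1$, we have $g(\beta(x))\ge0$ if and only if
$x\ge z_0$. Below $z_1$, a Kelly bet cannot reach the target.

\begin{lemma}\label{lem:additive}
In a favorable game with one prize, for all $x\in(0,1)$,
\[
V_{z_0}(x)\le L(x)+1/p\qquad\text{and}\qquad V_{z_1}(x)<L(x)+1/p.
\]
\end{lemma}

\begin{proof}
With either threshold the bankroll never exceeds $1$, so $L(x_t)\ge0$. In
expectation, a Kelly round lowers $L$ by $1$, and a bold round lowers it by
$g(\beta(x_t))/D\ge0$. Summing over the first $m$ rounds and letting
$m\to\infty$ gives
\[
\Exp(\text{number of Kelly rounds})
+\Exp\sum_{\text{bold rounds}}\frac{g(\beta(x_t))}D\;\le\;L(x).
\]
Each bold round ends the game with probability $p$, so the expected number
of bold rounds is at most $1/p$. This gives the bound $L(x)+1/p$ for both
thresholds. With threshold $z_1$, each term of the sum is positive. The sum
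is not empty, since the last round is bold, so the bound is strict.
\end{proof}

Since $L\le T$, this already gives the factor $3/2$ wherever $T(x)\ge2/p$.
Everywhere else, the bold bet turns out to be optimal. Hayes used the same
argument for his game in \cite[Lemma~3.3]{Hayes}. For $r<x<1$, let
$x'=x(1+\beta(x)X)$ be the bankroll after a bold bet.

\begin{lemma}\label{lem:bold}
In a favorable game with one prize, if $x<1$ and $T(x)<2/p$, then $x>r$ and
$T(x)=1+\Exp\,T(x')$.
\end{lemma}

\begin{proof}
Consider a fraction $f<\beta(x)$ in \eqref{eq:bellman}. A win leaves less
than $1$, and any other outcome leaves at most $x$. By Lemma~\ref{lem:wins},
the cost of this fraction is at least
\[
1+p\cdot\frac1p+qT(x)=T(x)+\bigl(2-pT(x)\bigr).
\]
The excess $2-pT(x)$ is positive and does not depend on $f$. So the infimum
in \eqref{eq:bellman} may be restricted to $\beta(x)\le f<1$, and in
particular this range is not empty. In this range a win ends the game, and
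a larger stake can only lower the bankroll after any other outcome. Hence
$f=\beta(x)$ attains the infimum.
\end{proof}

\begin{lemma}\label{lem:upper}
In a favorable game with one prize, $V_{z_0}(x)\le\frac32T(x)$ for all
$x\in(0,1)$. The inequality is strict if $T(x)<2/p$.
\end{lemma}

\begin{proof}
Let $U=L+1/p$ on $(0,z_0)$, let $U=V_{z_0}$ on $[z_0,1)$, and let $U(1)=0$.
By Lemma~\ref{lem:additive}, $V_{z_0}\le U\le L+1/p\le T+1/p$. We claim that
\begin{equation}\label{eq:U}
U(x)\le1+\Exp\,U(x')\qquad(r<x<1).
\end{equation}
For $x\ge z_0$, this holds because $U(x)=1+\Exp V_{z_0}(x')$. For $x<z_0$,
we have $g(\beta(x))<0$, and so $L(x)<\Exp L(x')$. Also, $x'=1$ after a
win, and $x'<z_0$ otherwise. Therefore
\[
1+\Exp\,U(x')=1+\Exp L(x')+q/p>L(x)+1/p=U(x),
\]
which proves the claim.

Let $\Delta(x)=U(x)-\frac32T(x)$, and let $\Delta^*\le1/p$ be its supremum
over $(0,1)$. If $T(x)\ge2/p$, then $\Delta(x)\le1/p-T(x)/2\le0$. If
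$T(x)<2/p$, then Lemma~\ref{lem:bold} and \eqref{eq:U} give
\[
\Delta(x)\le-\tfrac12+\Exp\,\Delta(x')\le-\tfrac12+q\Delta^*.
\]
Thus $\Delta^*\le\max\{0,\,q\Delta^*-\frac12\}$, which forces
$\Delta^*\le0$. It follows that $\Delta(x)\le-\frac12$ when $T(x)<2/p$.
\end{proof}

If $T(x)\ge2/p$, then $V_{z_1}(x)<T(x)+1/p\le\frac32T(x)$ by
Lemma~\ref{lem:additive}. Together with Lemma~\ref{lem:upper}, this proves
Theorem~\ref{thm:main}(b).

For the matching example we use a coin that almost always lands heads. We
start where two nearly all-in wins reach the target, but where the Kelly bet
holds back just enough to make a third win necessary. It costs nothing to
treat $k$ wins in place of two.

\begin{lemma}\label{lem:example}
In a favorable coin game, let $k\ge2$ be an integer and let $x=r^k/p$. Then
\[
S(x)\ge1+\frac kp\qquad\text{and}\qquad
T(x)\le k+kq\left(\frac1D\ln\frac{k}{qr^k}+\frac1p\right).
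\]
\end{lemma}

\begin{proof}
Since $x<r^{k-1}\le r$, a Kelly-or-bold strategy must begin with the Kelly
bet. This leaves at most $ax=r^{k-1}$, so Lemma~\ref{lem:wins} gives the
first bound.

For the second, define $f>0$ by $1+bf=p^{1/k}/r$. Then
\[
1-f=\frac{1-p^{1/k}}{1-r}\ge\frac qk,\qquad x(1+bf)^k=1.
\]
Stake the fraction $f$ until we have won $k$ times or lost once. This takes
at most $k$ rounds. A loss occurs with probability at most $kq$, and leaves
at least $x(1-f)\ge qr^k/k$. In that case, continue with the threshold
strategy for $z_0$, and apply Lemma~\ref{lem:additive}.
\end{proof}

Take $k=2$, fix $r$, and let $p\to1$. Then $D\to\ln(1/r)>0$ and
$q\ln(1/q)\to0$. So the upper bound on $T(x)$ tends to $2$, while $S(x)>3$.
To prescribe $x$ instead of the odds, take $r=\sqrt{px}$. The game is
favorable once $p>x$, and $r\to\sqrt x\in(0,1)$, so the same estimates apply.
This completes the proof of Theorem~\ref{thm:main}.

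For instance, at even odds with $p=0.99$ and $x=25/99$, the lemma gives
$T(x)<2.24$ and $S(x)>3.02$, a ratio below $3/4$.

The same lemmas give the best constant farther from the target. Fix the odds
and an integer $k\ge2$. Lemmas~\ref{lem:wins} and~\ref{lem:additive} show
that $T(x)\ge\frac k{k+1}V_{z_0}(x)$ for all $p>r$ and all $x\le r^{k-1}$.
Letting $p\to1$ in Lemma~\ref{lem:example} shows that no choice of threshold
improves on $k/(k+1)$ throughout this range.

\section{Every Coin Is a Counterexample}

Fix a favorable coin game. The argument depends on whether one Kelly loss
cancels a whole number of Kelly wins, that is, on whether $1/c$ is an integer
power of $a$.

We first put a price $\lambda>0$ on the initial bankroll, and define
\[
J(\lambda)=\inf_{x>0}\bigl(T(x)+\lambda x\bigr).
\]
This imitates the auxiliary Bayes problem with which Wald and
Wolfowitz~\cite{WW} proved the optimality of the sequential probability ratio
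test. The function $J$ is concave, so it has a non-increasing left derivative,
which we call $w$. Since $T\ge L$, we have $J(\lambda)\to\infty$ as
$\lambda\to\infty$, and hence $w>0$.

The ratio $J(\lambda)/\lambda=\inf_x(T(x)/\lambda+x)$ is continuous and
non-increasing. It equals $1$ for $\lambda\le1$, and tends to $0$ at infinity.
So there is a $\lambda^*\in[1,\infty)$ such that $J(\lambda)=\lambda$ exactly
when $\lambda\le\lambda^*$. As $J$ is concave and nonnegative,
$w(\lambda)\le J(\lambda)/\lambda$. Thus $w=1$ on $(0,\lambda^*]$, $w<1$ on
$(\lambda^*,\infty)$, and $w(\lambda)\to0$ as $\lambda\to\infty$.

\begin{lemma}\label{lem:dual}
For every $\lambda>\lambda^*$,
\begin{align}
J(\lambda)&=1+pJ(\lambda/a)+qJ(\lambda/c),\label{eq:J}\\
w(\lambda)&=r\,w(\lambda/a)+(1-r)\,w(\lambda/c),\label{eq:w}\\
J(\lambda)&=T(w(\lambda))+\lambda w(\lambda).\label{eq:contact}
\end{align}
\end{lemma}

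\begin{proof}
For any bet $(u,v)$ from $x$, \eqref{eq:legal} gives
\begin{equation}\label{eq:split}
1+pT(u)+qT(v)+\lambda x
=1+p\Bigl(T(u)+\frac\lambda au\Bigr)+q\Bigl(T(v)+\frac\lambda cv\Bigr).
\end{equation}
Since $J(\lambda)<\lambda$, only bankrolls $x<1$ matter in the definition of
$J(\lambda)$. So \eqref{eq:bellman} and \eqref{eq:split} prove ``$\ge$'' in
\eqref{eq:J}.

For the reverse inequality, choose $u$ and $v$ nearly attaining
$J(\lambda/a)$ and $J(\lambda/c)$. We may assume that $u\ge v$. Indeed, if
$u<v$, then $T(v)-T(u)+\mu(v-u)$ increases with $\mu$, so it is nonpositive
at $\mu=\lambda/a$ or nonnegative at $\mu=\lambda/c$. We can accordingly
replace $u$ by $v$, or $v$ by $u$, at no cost. Now $x=ru+(1-r)v$ satisfies
$T(x)\le1+pT(u)+qT(v)$, and \eqref{eq:split} finishes the proof of
\eqref{eq:J}. Taking left derivatives gives \eqref{eq:w}.

Let $\lambda_0=\lambda$, and obtain $\lambda_{t+1}$ from $\lambda_t$ by
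dividing by $a$ on heads and by $c$ on tails. By \eqref{eq:legal} and
\eqref{eq:w}, a gambler who starts with $w(\lambda)$ can keep
$x_t=w(\lambda_t)$ until the first time that $\lambda_t\le\lambda^*$, and
this time is $\tau$. Put $A(\mu)=J(\mu)-\mu w(\mu)\ge0$. By \eqref{eq:J} and
\eqref{eq:w}, $A(\lambda_t)+t$ is a martingale up to time $\tau$. Hence
$\Exp(\tau\wedge m)\le A(\lambda)$ for all $m$, and so
$T(w(\lambda))\le A(\lambda)$. The opposite inequality holds by the
definition of $J$.
\end{proof}

\begin{lemma}\label{lem:nonlattice}
Suppose that $1/c$ is not an integer power of $a$. Then, for every
$\eta\in(0,r]$, there is a nonempty open interval $I\subset(0,\eta)$ such that
\[
T(y)<1+pT(ay)+qT(cy)\le S(y)\qquad\text{for all }y\in I.
\]
\end{lemma}

\begin{proof}
The second inequality holds because no bold bet is available below $r$. If
there were no interval on which the first holds, then the bankrolls $y$ with
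$T(y)=1+pT(ay)+qT(cy)$ would be dense in $(0,\eta)$. Assume this.

Take any $\lambda$ so large that $x=w(\lambda)<\eta$, and let $y$ decrease to
$x$ through this dense set. Since $T(y)\le T(x)$, \eqref{eq:contact} shows
that $T(y)+\lambda y\to J(\lambda)$. By \eqref{eq:J},
\[
T(y)+\lambda y-J(\lambda)
=p\bigl[T(ay)+\lambda y-J(\lambda/a)\bigr]
+q\bigl[T(cy)+\lambda y-J(\lambda/c)\bigr].
\]
Both brackets are nonnegative, so both tend to $0$. For $\mu<\lambda/a$, we
deduce that
\[
J(\mu)\le\lim\bigl(T(ay)+\mu ay\bigr)=J(\lambda/a)-(\lambda/a-\mu)\,ax.
\]
Hence $w(\lambda/a)\ge ax$. In the same way, $w(\lambda/c)\ge cx$. Since
$ra+(1-r)c=1$, \eqref{eq:w} forces equality in both. Writing
$G(\mu)=\mu w(\mu)$, we have shown that, for all large $\lambda$,
\begin{equation}\label{eq:G}
G(\lambda/a)=G(\lambda)=G(\lambda/c).
\end{equation}

We now extend this downward. Suppose \eqref{eq:G} holds on
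$(\Lambda,\infty)$, and let $\lambda>\Lambda/a$. Applying it at $a\lambda$
and at $a\lambda/c$ gives
\begin{equation}\label{eq:chain}
G(\lambda)=G(a\lambda)=G(a\lambda/c)=G(\lambda/c).
\end{equation}
If also $\lambda>\lambda^*$, then \eqref{eq:w} says that
$G(\lambda)=pG(\lambda/a)+qG(\lambda/c)$, so \eqref{eq:G} holds at $\lambda$
too. By repeating this step, we obtain \eqref{eq:G} on all of
$(\lambda^*,\infty)$.

In particular, \eqref{eq:chain} applies at $\lambda^*$, and
$G(\lambda^*)=G(\lambda^*/c)$. Choose the integer $i\ge1$ for which
$\mu=\lambda^*/(ca^i)$ lies in $(\lambda^*/a,\lambda^*]$. Applying
\eqref{eq:G} $i$ times gives $G(\lambda^*/c)=G(\mu)$. But $G$ is the identity
on $(0,\lambda^*]$. So $\mu=\lambda^*$, that is, $1/c=a^i$, a contradiction.
\end{proof}

In the remaining case, which includes Hayes's game, Kelly betting is optimal
from every power of $1/a$. We find a counterexample between consecutive
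powers.

\begin{lemma}\label{lem:lattice}
Suppose that $1/c=a^n$ for an integer $n\ge1$. Then there is a
$\theta\in(1,a)$ such that $y_k=\theta a^{-k-1}$ satisfies $T(y_k)<S(y_k)$ for
all large integers $k$.
\end{lemma}

\begin{proof}
Let $d=p-nq$. Since $D=d\ln a$, we have $d>0$, and so $p>q$. For
$k\in\mathbb Z$, let
\[
h_k(x)=\frac1d\left(k+\frac{a-a^{k+1}x}{a-1}\right).
\]
This is the affine function that agrees with $L$ at both ends of
$I_k=[a^{-k-1},a^{-k}]$. Using $p=ra$ and $qa^n=1-r$, we find that, for every
bet $(u,v)$ from $x$,
\begin{equation}\label{eq:h}
h_k(x)=1+p\,h_{k-1}(u)+q\,h_{k+n}(v).
\end{equation}
As $L$ is strictly convex, $H=\max_kh_k$ is its piecewise linear interpolant
at the powers of $a$, and $H>h_k$ outside $I_k$. We have $H\le L+1/d$ and
$H(1)=0$, and $H<0$ on $(1,\infty)$. By \eqref{eq:h},
Lemma~\ref{lem:potential} applies to $H$. Therefore
\begin{equation}\label{eq:strict}
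S(y)\ge T(y)\ge h_k(y),\quad
\text{and}\quad T(y)>h_k(y)\text{ if $y>1$ or $y\notin I_k$.}
\end{equation}

Choose $N$ with $p^N<p-q$. Each sequence of $N$ tosses has probability at
most $p^N$. By adding such sequences one at a time, we can form an event $E$,
determined by the first $N$ tosses, with $q<\Pr(E)<p$. Put
$\theta=1+(a-1)\Pr(E)$, so that
\begin{equation}\label{eq:hole}
p+qa<\theta<q+pa.
\end{equation}

First we show that $T(y_k)\le h_k(y_k)$ for $k\ge N$. Start from $k_0=k$, and
let $k_t$ fall by $1$ on heads and rise by $n$ on tails. For $t\le N$, put
\[
\theta_t=1+(a-1)\Pr(E\mid\text{the first $t$ tosses}),\qquad
x_t=\theta_ta^{-k_t-1}\in I_{k_t}.
\]
These bankrolls satisfy \eqref{eq:legal}, because $\theta_t$ is a martingale
and $I_{j-1}$ lies to the right of $I_{j+n}$. For $t<N$ we have $k_t\ge1$,
and so $x_t<1$. At time $N$, the bankroll is an endpoint of $I_{k_N}$, where
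$k_N\ge0$. Kelly betting from there cannot overshoot, so
$T(x_N)=L(x_N)=h_{k_N}(x_N)$. By \eqref{eq:h},
\[
T(y_k)\le N+\Exp\,h_{k_N}(x_N)=h_k(y_k).
\]

Next we show, by induction, that $S(y_k)>h_k(y_k)$ for all $k\ge-1$. For
$k=-1$ this follows from \eqref{eq:strict}, since $y_{-1}>1$. Let $k\ge0$. By
\eqref{eq:h} and \eqref{eq:strict}, it suffices to show that each of the at
most two permitted bets $(u,v)$ has $S(u)>h_{k-1}(u)$ or $S(v)>h_{k+n}(v)$.
The Kelly bet has $u=y_{k-1}$, and the induction hypothesis applies. The bold
bet, if available, has
\[
v=\frac{y_k-r}{1-r}=\frac{\theta-pa^k}{q}\;a^{-k-n-1}.
\]
By \eqref{eq:hole}, the factor $(\theta-pa^k)/q$ exceeds $a$ if $k=0$, and is
less than $1$ if $k\ge1$. So $v\notin I_{k+n}$, and \eqref{eq:strict} applies.
\end{proof}

Lemmas~\ref{lem:nonlattice} and~\ref{lem:lattice} prove the first statement of
Theorem~\ref{thm:every}. For the second, we spread the failure from one
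interval to all bankrolls.

\begin{lemma}\label{lem:spread}
If $\ln c/\ln a$ is irrational, then $T(x)<S(x)$ for every $x\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\Gamma=S-T\ge0$. If $(u,v)$ is the Kelly or bold bet attaining the
minimum in the equation for $S(x)$, then \eqref{eq:bellman} gives
\begin{equation}\label{eq:gap}
\Gamma(x)\ge p\,\Gamma(u)+q\,\Gamma(v).
\end{equation}
By Lemma~\ref{lem:nonlattice}, $\Gamma>0$ on an open interval
$I\subset(0,r)$. Let $x\le r$. By irrationality, $xc^ja^i\in I$ for some
integers $i,j\ge0$. Along $j$ tails followed by $i$ heads, Kelly betting stays
in $(0,r]$, where no bold bet is available. So
$\Gamma(x)\ge q^jp^i\,\Gamma(xc^ja^i)>0$.

Now let $x>r$. At any bankroll in $(r,x]$, both the Kelly bet and the bold bet
stake at least $\min\{f^*r,(1-x)/b\}>0$. So finitely many tails lead from $x$
into $(0,r]$, and \eqref{eq:gap} again gives $\Gamma(x)>0$.
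\end{proof}

For fixed $r$, the ratio $\ln c/\ln a$ is a real-analytic function of
$p\in(r,1)$. It is not constant, since it tends to $-\infty$ as $p\to1$. It
is therefore rational for only countably many $p$, and
Theorem~\ref{thm:every} follows.

\section{A Counterexample with Two Prizes}

Fix $0<\delta\le1/12$ and $M\ge\delta^{-3}$, and consider the game
\[
X=\begin{cases}
-1&\text{with probability }2\delta,\\
M&\text{with probability }\delta^3,\\
\delta&\text{otherwise.}
\end{cases}
\]
It is favorable, since $\Exp X\ge1-2\delta$. We call $M$ the \emph{jackpot},
and start from the bankroll $1-3\delta$. A few large bets will usually reach
the target on small prizes alone. A Kelly-or-bold strategy can only make small
bets here, and will usually have to wait for the jackpot.

\begin{lemma}\label{lem:slow}
In this game, $S(1-3\delta)\ge(1-e^{-2})\,\delta^{-3}$.
\end{lemma}

\begin{proof}
For $0<f<1$ we have $g'(f)<-2\delta+\delta+\delta^3/f$, so $f^*<\delta^2$.
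The bold bet for the jackpot stakes at most $1/M\le\delta^2$. While the
bankroll is below $1-\delta$, the bold bet for the prize $\delta$ would stake
more than $1$, and is not available. So in this range every Kelly-or-bold
strategy stakes at most $\delta^2$.

Let $Y$ have the law of $X$ conditioned on $X\ne M$. Then $|Y|\le1$,
$\Exp Y\le-\delta$, and $\Exp Y^2\le3\delta$. Since $e^y\le1+y+y^2$ for
$|y|\le1$,
\[
\Exp\,e^{\sigma Y}\le1-\sigma\delta+3\sigma^2\delta\le1
\qquad(0\le\sigma\le\delta).
\]
Generate the outcomes by drawing independent copies $Y_1,Y_2,\dots$ of $Y$,
and then replacing each by $M$ independently with probability $\delta^3$. Let
$R$ be the first round replaced.

Run a given Kelly-or-bold strategy on the unaltered sequence $(Y_t)$, and call
the resulting bankroll $\tilde x_t$. By the last display,
$\exp(\tilde x_t/\delta)$ is a supermartingale until $\tilde x_t$ first
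reaches $[1-\delta,\infty)$. By optional stopping, this ever happens with
probability at most $e^{-2}$. The event that it never happens is independent
of $R$, and on this event the real game has $\tau\ge R$. As
$\Exp R=\delta^{-3}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:fast}
If $M$ is large enough in terms of $\delta$, then
$T(1-3\delta)\le25\,\delta^{-2}$.
\end{lemma}

\begin{proof}
From the bankroll $1/4$, we can stake the amount $1/M$ for up to
$\lfloor M/8\rfloor$ rounds. A jackpot in any of them ends the game, and
otherwise at least $1/8$ remains. So
\[
T(1/4)\le\delta^{-3}+(1-\delta^3)^{\lfloor M/8\rfloor}\,T(1/8).
\]
The quantity $T(1/8)$ is finite, and cannot increase when $M$ does. Hence
$T(1/4)\le2\delta^{-3}$ for large $M$.

From $1-3\delta$, stake the amount $1/2$ until we lose or reach the target.
Each prize gains at least $\delta/2$, so this takes at most six rounds. A loss
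occurs with probability at most $12\delta$, and leaves at least
$1/2-3\delta\ge1/4$. Therefore
$T(1-3\delta)\le6+24\,\delta^{-2}\le25\,\delta^{-2}$.
\end{proof}

By Lemmas~\ref{lem:slow} and~\ref{lem:fast},
$T(1-3\delta)\le30\,\delta\,S(1-3\delta)$ for large $M$. Taking $\delta$ small
proves Theorem~\ref{thm:two}.

We have found the worst case over all coin games, but not the worst bankroll
in a given game. By Theorems~\ref{thm:main} and~\ref{thm:every}, the price
$\sup_{x}\inf_zV_z(x)/T(x)$ of each favorable coin game lies in $(1,3/2]$. We
leave its exact dependence on $p$ and $b$ open.

\end{document}
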